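# Multiplicative Schwarz methods without the logarithm for multilevel splittings of bounded local rank and overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a general space splitting, the cyclic multiplicative Schwarz method can be slower than the additive method by a factor logarithmic in the number of subspaces. We prove that this loss disappears for multilevel splittings of bounded local rank and bounded overlap, if the levels are visited in monotone order and the relaxation parameter is chosen properly. The energy may be any positive definite sum of semi-definite element forms. No uniform ellipticity, smoothness or uniform stability is assumed.

For finite elements of fixed degree on nested meshes with boundedly many neighbors per element, a suitably damped V-cycle is therefore spectrally equivalent to the BPX preconditioner, uniformly in the coefficients and the number of levels. The undamped V-cycle converges uniformly whenever the BPX splitting has bounded condition number and bounded redundancy. For arbitrary orderings of the subspaces of $J+1$ levels, the worst-case loss in the energy norm contraction per sweep has exact order $\sqrt J$. The results also apply to Kaczmarz iterations.

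*MSC:* 65F10, 65F08, 65N55, 15A60

*Keywords:* Subspace correction, triangular truncation, V-cycle, BPX preconditioner, Kaczmarz method, Carleson embedding

## 1. Introduction

This paper takes up a question left by the convergence theory of Griebel and Oswald [2] and Oswald and Zhou [1]: when is a sequential sweep through a family of subspace corrections as good as applying them in parallel? For a splitting into $N$ subspaces with condition number $\kappa$, an optimally relaxed additive Schwarz step reduces the error by the factor $1-2/(1+\kappa)$. For the error propagation operator $Q$ of a suitably relaxed multiplicative sweep, [1, Theorem 1] gives

$$\|Q\|_a^2\le 1-\frac{1}{(\lfloor\log_2(2N)\rfloor+1)\,\kappa}.\tag{1}$$

The logarithm comes from the triangular truncation of a Gram matrix, and Toeplitz examples show that it is needed in general [3]. For the Kaczmarz method, $N$ can be replaced by the rank of the matrix, up to an absolute constant [1, Theorem 4]. For one-dimensional subspaces, the paving theorem yields a matrix-dependent reordering that removes the logarithm [4]. In the experiments of [1], the logarithm is visible for Toeplitz matrices, but not for the two families that come from applications.

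Multilevel splittings are a central instance of this theory. Here the additive method is the BPX preconditioner [5], and the multiplicative method is the multigrid V-cycle. The abstract estimates lose a factor depending on the number of levels [6,2]. The classical remedy is a strengthened Cauchy–Schwarz inequality between the levels [7,8,9], which is proved for coefficients with some smoothness on the coarse elements.

The restriction persists in more recent work. The contraction bound in [10] depends on derivatives of the diffusion matrix. The bound for Muckenhoupt weights in [11], based on the identity of Xu and Zikatanov [12], depends on the number of levels. For jump coefficients, the additive and multiplicative methods are analyzed separately in [13,14].

We show that the two methods can be compared without any such information about the coefficients. It suffices that the energy is a sum of positive semi-definite element forms and that two integers are bounded:

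- the *local rank* $r$, which bounds the dimension, on a single cell, of the span of all functions of that cell's level or coarser;
- the *overlap* $q$, which bounds the number of cells coupled to a given cell by functions of its level or finer.

Our main result, Theorem 1, replaces the logarithm in the truncation estimate by $71q^2r^2$ for level-wise orderings. This constant does not depend on contrast, anisotropy, degeneracy, element shapes, the scaling of the subproblems, or $\kappa$. The theorem also shows that the upper stability constant is determined, up to a factor depending on $q$ and $r$, by eigenvalue problems of size at most $r$. Theorem 2 converts the truncation estimate into a two-sided comparison of the multiplicative and additive methods. We do not estimate $\kappa$ itself, which does depend on the coefficients.

The proof has two ingredients. The first is a truncated bilinear form of the matrix-weighted Carleson embedding theorem of Culiuc and Treil [15], obtained by adapting their Bellman function argument. It applies to functions attached to the nodes of a tree. Finite element functions are not of this kind, since a function of very fine level may straddle the interface between two very coarse cells. The second ingredient cuts such functions into pieces that live on subtrees with bounded overlap.

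The general theory is in Section 2. In Section 3 we apply it to the V-cycle and to Kaczmarz iterations. Section 4 shows that the ordering assumption, a power of $r$, and the damping cannot be dispensed with.

## 2. Convergence of Schwarz methods for local splittings

### 2.1. Space splittings

Let $V$ and $V_1,\dots,V_N$ be finite-dimensional Hilbert spaces over $\mathbb C$ or $\mathbb R$, with scalar products $a$ and $a_1,\dots,a_N$, linear in the first argument. Let $R_i:V_i\to V$ be linear maps with adjoints $T_i=R_i^*$. The additive Schwarz operator is

$$P=\sum_{i=1}^N R_iT_i .$$

Its extreme eigenvalues are denoted by $\lambda_{\min}$ and $\lambda_{\max}$. The family $\{V_i,R_i\}$ is a *splitting* if $\sum_iR_iV_i=V$. In this case $\lambda_{\min}>0$, and $\kappa=\lambda_{\max}/\lambda_{\min}$ is the condition number of the splitting.

We assume throughout that

$$a=\sum_{e\in\mathcal E}a_e,\tag{2}$$

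where $\mathcal E$ is a finite set of *elements* and each $a_e$ is a positive semi-definite Hermitian form on $V$. For $S\subset\mathcal E$ put $a_S=\sum_{e\in S}a_e$. A vector or subspace *meets* $S$ if $a_S$ does not vanish on it.

Let $\mathcal T_0,\dots,\mathcal T_J$ be partitions of $\mathcal E$, each refining or equal to the previous one. Members of $\mathcal T_k$ are called *cells of level* $k$. Each index $i$ is given a level $j_i\in\{0,\dots,J\}$, and we set $V^{(k)}=\sum_{j_i\le k}R_iV_i$.

**Definition.** Let $q,r\ge1$ be integers. The family is *$(q,r)$-local* if, for every $k$ and every $S\in\mathcal T_k$:

- **(A1)** the form $a_S$ has rank at most $r$ on $V^{(k)}$;
- **(A2)** the subspaces $R_iV_i$ that have level $j_i\ge k$ and meet $S$ meet, taken together, at most $q$ cells of $\mathcal T_k$.

A *$(q,r)$-local splitting* consists of such a family and at most one further, arbitrary subspace, called the coarse space. An ordering is *level-wise* if the levels $j_i$ are non-increasing or non-decreasing. The order within a level and the position of the coarse space are free.

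Here are the examples we have in mind.

- **Example 1 (finite elements).** Let $\mathcal T_0,\dots,\mathcal T_J$ be nested meshes, refined uniformly or locally, and let $\mathcal E$ consist of the finest elements. Take
$$a_e(u,v)=\int_e(\mathcal Dv)^HW(x)\,\mathcal Du\,dx,$$
where $\mathcal Du$ lists values and derivatives of $u$. The matrix function $W$ is any integrable positive semi-definite one for which $a$ is definite on $V$.

  Let each subspace of level $j$ consist of scalar or vector piecewise polynomials of degree at most $p$ on $\mathcal T_j$, supported in the elements around one vertex. Then (A1) holds with $r$ the dimension of the polynomial space. If the subspace meets two cells of a level $k\le j$, both contain that vertex. So (A2) holds if each element touches at most $q$ elements of its own mesh, itself included. This covers point and vertex patch smoothers for diffusion, elasticity, $H(\mathrm{curl})$ and $H(\mathrm{div})$ problems.

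- **Example 2 (general Galerkin hierarchies).** Consider nested spaces with given bases, and let every basis function span one subspace. Assign to each basis function a support in $\mathcal E$, outside of which its energy vanishes. Suppose that every support of level $k+1$ lies in a support of level $k$. Suppose also that, on each level, a cell intersects at most $r$ supports and a support intersects at most $\mu$ cells. Then the family is $(\mu r,r)$-local. These conditions concern only sparsity patterns, so the interpolation weights may depend on the matrix, as in algebraic multigrid.

- **Example 3 (Kaczmarz method).** Let $A\in\mathbb C^{m\times n}$ have rows $\underline a_i$. As in [1], take $V=\operatorname{Ran}(A^H)$ with the Euclidean scalar product, $V_i=\mathbb C$, $a_i(y,y)=d_i|y|^2$ with $d_i>0$, and $R_iy=y\,\underline a_i^H$. The elements are the column indices, and $a_e(x,x)=|x_e|^2$. Condition (A1) bounds the rank of the submatrix with rows of level at most $k$ and columns in $S$. Condition (A2) concerns the zero pattern. Both are invariant under nonsingular diagonal scalings of the rows and columns.

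### 2.2. Schwarz iterative methods

We recall the algebraic setting of [1, Section 2.3]. One sweep of the multiplicative method with relaxation parameter $\omega$ has the error propagation operator

$$Q=(I-\omega R_NT_N)\cdots(I-\omega R_1T_1).$$

A sweep followed by the reversed sweep has the error propagation operator $Q^*Q$.

Let $\tilde V=V_1\oplus\dots\oplus V_N$, and define $R:\tilde V\to V$ by $R\tilde v=\sum_iR_iv_i$. Then $P=RR^*$. Split the block matrix $\tilde P=R^*R=(T_iR_l)$ into its diagonal and strictly triangular parts,

$$\tilde P=\tilde L+\tilde D+\tilde L^*,$$

with $\tilde L$ lower triangular. We have $\|\tilde P\|=\lambda_{\max}$ and

$$\gamma:=\|\tilde D\|=\max_i\|R_i\|^2\le\lambda_{\max}.$$

With $\tilde N=\tilde I+\omega\tilde L$, the identities from the proof of [1, Theorem 1] read

$$Q=I-\omega R\tilde N^{-1}R^*,\qquad I-Q^*Q=\omega R\tilde N^{-*}(2\tilde I-\omega\tilde D)\tilde N^{-1}R^*.\tag{3}$$

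The task is thus to bound $\|\tilde L\|$.

### 2.3. Triangular truncation

For a cell $S$ of level $k$, let $\tau_S\ge0$ be the smallest constant such that

$$\sum_{i:\,j_i\ge k}\ \sup_{a_i(v_i,v_i)\le1}|a_S(x,R_iv_i)|^2\le\tau_S\,a_S(x,x)\qquad\forall\,x\in V^{(k)}.$$

By (A1), finding $\tau_S$ is an eigenvalue problem of size at most $r$. Put $\tau=\max_S\tau_S$.

**Theorem 1.** *For every $(q,r)$-local family the following holds.*

a) *For every level-wise ordering, $\|\tilde L\|\le 71\,q^2r^2\,\tau$.*

b) *For every ordering, $\|\tilde L\|\le 2qr\sqrt{J+1}\;\tau$.*

c) *We have $\tau\le\lambda_{\max}\le141\,q^2r^2\,\tau$.*

We need some notation and a lemma. Cells of different levels are regarded as different, even if they coincide as sets. They then form a forest. We write $\ell(S)$ for the level of $S$ and $S^+$ for its parent. The notation $S'\preceq S$ means that $S'$ is $S$ or a descendant of $S$, and $\prec$ excludes equality. Incomparable cells are disjoint sets.

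Let $H_e=V/\ker a_e$ with scalar product $a_e$, and let $H=\bigoplus_eH_e$ with scalar product $\langle\cdot,\cdot\rangle$. By (2), $V$ is isometrically embedded in $H$. Denote by $1_S$ the orthogonal projector onto $\bigoplus_{e\in S}H_e$. Put

$$X_S=1_SV^{(\ell(S))},$$

and let $E_S$ be the orthogonal projector onto $X_S$. Then

$$\dim X_S\le r,\qquad 1_{S'}X_S\subset X_{S'}\quad\text{for }S'\preceq S.\tag{4}$$

A *Carleson family* is a finite family of vectors $g_s\in X_{b(s)}$, each attached to a cell $b(s)$, such that

$$\sum_{s:\,b(s)\preceq S}|\langle x,g_s\rangle|^2\le\|x\|^2\qquad\text{for all cells }S\text{ and all }x\in X_S.\tag{5}$$

**Lemma 1.** *Let $\{g_s\}$ and $\{h_t\}$ be Carleson families.*

a) *For all $u\in H$, we have $\sum_s|\langle u,g_s\rangle|^2\le8r^2\|u\|^2$.*

b) *For all scalars $c_t$,*

$$\sum_s\Big|\sum_{t:\,b(t)\preceq b(s)}c_t\langle h_t,g_s\rangle\Big|^2\le16r^4\sum_t|c_t|^2 .$$

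*The same bound holds with $\succeq$ in place of $\preceq$.*

Part a) is a version of the theorem of Culiuc and Treil [15]. We follow their idea, which they attribute to F. Nazarov, of introducing a parameter into the Bellman function and extrapolating it to zero. To obtain b), we put both families into that function.

**Proof.** Fix $u\in H$, the scalars $c_t$, and $\theta>0$. For each cell $S$ put

$$z_S=E_S\Big(u+\sum_{b(t)\preceq S}c_th_t\Big),$$

and define a Hermitian operator $Y_S$ on $X_S$ by

$$\langle Y_Sy,y\rangle=\sum_{b(s)\preceq S}|\langle y,g_s\rangle|^2+\sum_{b(t)\preceq S}|\langle y,h_t\rangle|^2 .$$

By (5), $0\le Y_S\le2I$. The function

$$\Psi_S(y)=2\operatorname{Re}\langle z_S,y\rangle-\langle(I+\theta Y_S)y,y\rangle,\qquad y\in X_S,$$

attains its maximum $\Phi_S\ge0$ at $y_S=(I+\theta Y_S)^{-1}z_S$.

If $\ell(S)<J$, then (4) allows us to write

$$\Psi_S(y)=\sum_{S'^+=S}\Psi_{S'}(1_{S'}y)+\sum_{b(t)=S}\Big(2\operatorname{Re}\big(c_t\langle h_t,y\rangle\big)-\theta|\langle y,h_t\rangle|^2\Big)-\theta\sum_{b(s)=S}|\langle y,g_s\rangle|^2 .$$

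Taking $y=y_S$ gives

$$\Phi_S+\theta\sum_{b(s)=S}|\langle y_S,g_s\rangle|^2\le\sum_{S'^+=S}\Phi_{S'}+\frac1\theta\sum_{b(t)=S}|c_t|^2 .$$

If $\ell(S)=J$, the sum over the children is replaced by $2\operatorname{Re}\langle u,y\rangle-\|y\|^2$, which is at most $\|1_Su\|^2$. We add these inequalities over all cells. The terms $\Phi_S$ cancel, except for the nonnegative ones of level $0$. Hence

$$\theta\sum_s|\langle y_{b(s)},g_s\rangle|^2\le\|u\|^2+\theta^{-1}\|c\|^2 .\tag{6}$$

Now let $\theta=\frac12\tan^2(\xi/2)$ with $0<|\xi|<\pi$, and put

$$Z_S(\xi)=\cos^2(\xi/2)\,I+\tfrac12\sin^2(\xi/2)\,Y_S=\cos^2(\xi/2)\,(I+\theta Y_S).$$

Then $0<Z_S\le I$, so that $0<\det Z_S\le1$. Define

$$p_s(\xi)=\det Z_{b(s)}(\xi)\,\big\langle Z_{b(s)}(\xi)^{-1}z_{b(s)},g_s\big\rangle,$$

with $p_s=0$ if $g_s=0$. By Cramer's rule, $p_s$ is a trigonometric polynomial of degree at most $r-1$. Moreover,

$$p_s(0)=\langle z_{b(s)},g_s\rangle,\qquad \cos^2(\xi/2)\,|p_s(\xi)|\le|\langle y_{b(s)},g_s\rangle| .$$

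For the vector $p=(p_s)$, inequality (6) therefore implies

$$\|\sin\xi\;p(\xi)\|\le\sqrt8\,\|u\|\quad\text{if }c=0,\qquad\quad\|(1-\cos\xi)\,p(\xi)\|\le4\|c\|\quad\text{if }u=0.$$

By continuity these bounds hold for all real $\xi$.

Bernstein's inequality states that $\sup|f'|\le r\sup|f|$ for trigonometric polynomials $f$ of degree at most $r$. It extends to vector-valued $f$ by taking scalar products with unit vectors. At $\xi=0$, the first derivative of $\sin\xi\;p(\xi)$ and the second derivative of $(1-\cos\xi)\,p(\xi)$ both equal $p(0)$. Thus $\|p(0)\|\le\sqrt8\,r\|u\|$ in the first case, and $\|p(0)\|\le4r^2\|c\|$ in the second. These are a) and b). The version with $\succeq$ follows by exchanging the two families and taking adjoints. □

**Proof of Theorem 1.** Choose an orthonormal basis in each $V_i$, and let $\varphi_\alpha\in V\subset H$ be the images of these basis vectors under the maps $R_i$. Each inherits a level $j_\alpha$. In these bases, $\tilde P$ is the Gram matrix $B_{\alpha\beta}=\langle\varphi_\beta,\varphi_\alpha\rangle$, and $\tilde L$ is obtained from $B$ by replacing some entries by zero.

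The number $\tau$ is the best constant in

$$\sum_{j_\alpha\ge\ell(S)}|\langle x,\varphi_\alpha\rangle|^2\le\tau\|x\|^2\qquad\text{for all cells }S\text{ and all }x\in X_S.\tag{7}$$

Since $\sum_\alpha|\langle x,\varphi_\alpha\rangle|^2\le\|B\|\,\|x\|^2$ for all $x\in H$, we have $\tau\le\lambda_{\max}$. If $\tau=0$, then all $\varphi_\alpha$ vanish. Otherwise we rescale them so that $\tau=1$.

*Step 1: absolute values.* Taking the trace in (7) gives

$$\sum_{j_\alpha\ge\ell(S)}\|E_S\varphi_\alpha\|^2\le r.$$

If $j_\alpha=k$, then $\varphi_\alpha=\sum_{S\in\mathcal T_k}E_S\varphi_\alpha$. By (A2), each $\varphi_\beta$ with $j_\beta\ge k$ meets at most $q$ cells of level $k$. Let $d^{(k)}$ denote the part of a coefficient vector $d$ on level $k$. The Cauchy–Schwarz inequality yields

$$\begin{aligned}\sum_{j_\alpha=k}\sum_{j_\beta\ge k}|d_\alpha||B_{\alpha\beta}||c_\beta|&\le\sum_{S\in\mathcal T_k}\Big(\sum_{j_\alpha=k}|d_\alpha|\,\|E_S\varphi_\alpha\|\Big)\Big(\sum_{j_\beta\ge k}|c_\beta|\,\|E_S\varphi_\beta\|\Big)\\&\le qr\,\|d^{(k)}\|\,\|c\| .\end{aligned}\tag{8}$$

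Summing over $k$ and using symmetry, we see that the matrix $(|B_{\alpha\beta}|)$ has norm at most $2qr\sqrt{J+1}$. This proves b).

Applying (8) with $c^{(k)}$ in place of $c$ shows that any matrix which retains only entries of $B$ with $j_\alpha=j_\beta$ has norm at most $qr$. Let $U$ be the matrix that retains exactly the entries with $j_\beta\ge j_\alpha$. For a level-wise ordering, $\tilde L$ or $\tilde L^*$ differs from $U$ only by entries with $j_\alpha=j_\beta$. The same is true of $B$ and $U+U^*$. Hence a) and c) follow once we prove

$$\|U\|\le70\,q^2r^2 .\tag{9}$$

*Step 2: strands.* Fix $\alpha$. The cells of level at most $j_\alpha$ that are met by $\varphi_\alpha$ form a subforest. Its leaves all have level $j_\alpha$, and there are at most $q$ of them. Call a cell of this subforest *branching* if it has at least two children in it. Cut all edges between branching cells and their children. The subforest falls into fewer than $2q$ chains, which we call the *strands* of $\alpha$. Strands of different indices $\alpha$ are regarded as different.

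For a strand $s$ of $\alpha$, let $b(s)$ be its finest cell, and call its coarsest cell its *top*. Put $g_s=E_{b(s)}\varphi_\alpha$. There is no branching above $b(s)$ within the strand. Together with (4), this gives

$$1_S\varphi_\alpha=1_{b(s)}\varphi_\alpha,\qquad E_S\varphi_\alpha=E_Sg_s\qquad\text{for all }S\in s.\tag{10}$$

Let $\mathcal S_K$ be the set of all strands with top $K$, and let $\mathcal U_K$ be the set of cells on these strands. We need two facts.

(i) *For each $K$, the vectors $g_s$, $s\in\mathcal S_K$, form a Carleson family.*

If $S\preceq K$, the strands occurring in (5) contain $S$. They belong to different indices $\alpha$, all with $j_\alpha\ge\ell(S)$, so (5) follows from (10) and (7). If $S\succ K$, apply this case to $1_Kx\in X_K$. For all other $S$ the sum is empty.

(ii) *Each cell $S$ belongs to at most $q$ of the sets $\mathcal U_K$.*

Suppose that $S$ lies on a strand of $\alpha$ with top $K$. One possibility is that $K$ is the cell of level $0$ containing $S$. Otherwise $\varphi_\alpha$ meets a sibling of $K$, and hence a cell $S'\ne S$ of level $\ell(S)$ inside this sibling. Then $K$ is determined by $S$ and $S'$: it is the coarsest cell with $K\succeq S$ and $K\not\succeq S'$. By (A2), there are at most $q-1$ candidates for $S'$, for all $\alpha$ together.

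*Step 3: summation by parts.* Fix a coefficient vector $c$ and put

$$\rho_S=E_S\sum_{j_\beta\ge\ell(S)}c_\beta\varphi_\beta .$$

We claim that

$$(Uc)_\alpha=\sum_{S\in\mathcal T_{j_\alpha}}\langle\rho_S,\varphi_\alpha\rangle=\sum_{s\text{ strand of }\alpha}\langle\rho_{b(s)}-\rho_{M(s)^+},g_s\rangle,\tag{11}$$

where $M(s)$ is the top of $s$. Here and below, a term indexed by the parent of a cell of level $0$ is zero.

The first equality holds because $1_S\varphi_\alpha\in X_S$ for $S\in\mathcal T_{j_\alpha}$. For the second, (4) and (10) give

$$\langle\rho_{b(s)},g_s\rangle=\langle\rho_{b(s)},\varphi_\alpha\rangle,\qquad\langle\rho_{M(s)^+},g_s\rangle=\langle\rho_{M(s)^+},1_{M(s)}\varphi_\alpha\rangle .$$

At a branching cell $S$, the term $\langle\rho_S,\varphi_\alpha\rangle$ of the strand ending there is cancelled by the strands starting at its children. Only the leaves remain, which proves (11).

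Write $c_t=c_\beta$ for each strand $t$ of $\beta$, and put $\sigma_K^2=\sum_{t\in\mathcal S_K}|c_t|^2$. Then

$$\sum_K\sigma_K^2\le2q\|c\|^2 .\tag{12}$$

By (10),

$$\rho_S=\sum_K\rho_S^K,\qquad \rho_S^K:=E_S\sum_{t\in\mathcal S_K,\ S\in t}c_tg_t .$$

By (ii), at most $q$ terms of this sum are nonzero. So (11) expresses $(Uc)_\alpha$ as a sum of at most $4q^2$ nonzero terms, and

$$\|Uc\|^2\le4q^2\sum_{K,M}\Gamma(K,M),\qquad\Gamma(K,M):=\sum_{s\in\mathcal S_M}\big|\langle\rho^K_{b(s)}-\rho^K_{M^+},g_s\rangle\big|^2 .\tag{13}$$

We now fix $K$ and sum over $M$.

*Step 4: cells $M$ that are not strictly below $K$.* In this case $\rho^K_{M^+}=0$, and only strands with $b(s)\preceq K$ contribute to $\Gamma(K,M)$. If there is such a strand, then $b(s)\preceq K\preceq M$, so that $K\in\mathcal U_M$. By (ii), this happens for at most $q$ cells $M$. For the contributing strands,

$$\langle\rho^K_{b(s)},g_s\rangle=\sum_{t\in\mathcal S_K,\ b(t)\preceq b(s)}c_t\langle g_t,g_s\rangle .$$

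Therefore (i) and Lemma 1 b) give

$$\sum_{M\not\prec K}\Gamma(K,M)\le16\,qr^4\sigma_K^2 .\tag{14}$$

*Step 5: cells $M\prec K$.* There may be many such cells, so each estimate has to be localized to $\mathcal U_M$. Put

$$f_S=\sum_{t\in\mathcal S_K,\ b(t)=S}c_tg_t\in X_S,\qquad f=\sum_Sf_S .$$

The dual forms of (5) and of Lemma 1 a) give

$$\sum_S\|f_S\|^2\le\sigma_K^2,\qquad\|f\|^2\le8r^2\sigma_K^2 .\tag{15}$$

For $\ell(S)\ge1$ define

$$\delta_S=E_Sf-1_SE_{S^+}f\in X_S.$$

For every cell put $\Delta_S=\sum_{S'^+=S}\delta_{S'}$, which is zero on level $J$. By (4), the orthogonal projectors $\Pi_k=\sum_{S\in\mathcal T_k}E_S$ increase with $k$. For $\ell(S)=k<J$ we have $\Delta_S=1_S(\Pi_{k+1}-\Pi_k)f$. Thus $\Delta_S$ is supported in $S$ and orthogonal to $X_S$. The $\Delta_S$ are mutually orthogonal, and

$$\sum_S\|\delta_S\|^2=\sum_S\|\Delta_S\|^2\le\|f\|^2 .\tag{16}$$

For $S\preceq K$ we have

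$$\rho^K_S=E_Sf-1_S\sum_{S'\succ S}f_{S'}.$$

Consequently, for $s\in\mathcal S_M$,

$$\langle\rho^K_{b(s)}-\rho^K_{M^+},g_s\rangle=\Big\langle\sum_{S\in s}\delta_S,g_s\Big\rangle-\Big\langle\sum_{S\in s}f_S,g_s\Big\rangle+\langle f_{b(s)},g_s\rangle-\langle f_{M^+},g_s\rangle .\tag{17}$$

Let $\Sigma_1,\dots,\Sigma_4$ be the sums of the squared moduli of these four terms over all $M\prec K$ and $s\in\mathcal S_M$.

The first term equals $\langle u_M,g_s\rangle$, where

$$u_M=\delta_M+\sum_{S\in\mathcal U_M}\Delta_S .$$

Indeed, $\Delta_S\perp g_s$ if $S$ is incomparable with $b(s)$. The same holds if $S\preceq b(s)$, because then $1_Sg_s\in X_S$. The remaining cells $S\in\mathcal U_M$ lie on $s$, and for them $\Delta_S$ contributes only $\delta_{S'}$, where $S'$ is the child of $S$ on $s$.

The summands of $u_M$ are orthogonal. Lemma 1 a), together with (ii), (16) and (15), gives

$$\Sigma_1\le8r^2\sum_{M\prec K}\|u_M\|^2\le8r^2(q+1)\|f\|^2\le128\,qr^4\sigma_K^2 .$$

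The second term in (17) is, up to sign, the sum of $c_t\langle g_t,g_s\rangle$ over those $t\in\mathcal S_K$ with $b(t)\in\mathcal U_M$ and $b(t)\succeq b(s)$. By Lemma 1 b) and (ii),

$$\Sigma_2\le16r^4\sum_{M\prec K}\ \sum_{t\in\mathcal S_K,\ b(t)\in\mathcal U_M}|c_t|^2\le16\,qr^4\sigma_K^2 .$$

For the last two terms, (5), (ii) and (15) give

$$\Sigma_3\le\sum_{M\prec K}\sum_{S\in\mathcal U_M}\|f_S\|^2\le q\sigma_K^2,\qquad\Sigma_4\le\sum_{M\prec K}\|1_Mf_{M^+}\|^2\le\sigma_K^2 .$$

Hence

$$\sum_{M\prec K}\Gamma(K,M)\le4(\Sigma_1+\Sigma_2+\Sigma_3+\Sigma_4)\le584\,qr^4\sigma_K^2.$$

Combining this with (14), (13) and (12), we obtain

$$\|Uc\|^2\le4q^2\cdot600\,qr^4\cdot2q\,\|c\|^2=4800\,q^4r^4\|c\|^2 .$$

This proves (9) and the theorem. □

**Remarks.** 1) Part c) is a testing theorem in the spirit of the two-weight results for well localized operators in [16]. There, localization is measured along the tree. Here, neighboring cells may be arbitrarily far apart in the tree.

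2) Entries within a level were estimated in absolute value. Part a) therefore also holds if all corrections on a level are merged into one additive correction, as for Jacobi smoothing.

### 2.4. Cyclic orderings

Inequalities between operators are understood with respect to the scalar product $a$.

**Theorem 2.** *Consider a $(q,r)$-local splitting. Put $C=72q^2r^2$ if the ordering is level-wise, and $C=3qr\sqrt{J+1}$ if it is arbitrary.*

a) *For $0<\omega<2/\gamma$,*

$$\frac{\omega(2-\omega\gamma)}{(1+C\omega\lambda_{\max})^2}\,P\ \le\ I-Q^*Q\ \le\ \frac{4\omega}{2-\omega\gamma}\,P .\tag{18}$$

b) *For $\omega=1/(C\lambda_{\max})$, we have $\frac14\omega P\le I-Q^*Q\le4\omega P$. In particular,*

$$\frac1{4C\kappa}\le1-\|Q\|_a^2\le\frac4{C\kappa}.\tag{19}$$

**Proof.** Omitting the coarse space does not increase $\lambda_{\max}$. The coarse space contributes to $\tilde L$ a part of one block row and a part of one block column of $\tilde P$. These two submatrices occupy disjoint rows and disjoint columns, so their sum has norm at most $\lambda_{\max}$. Theorem 1 now gives $\|\tilde L\|\le C\lambda_{\max}$.

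For $v\in V$ put $\tilde g=R^*v$ and $\tilde y=\tilde N^{-1}\tilde g$, and let

$$\eta=\big((2\tilde I-\omega\tilde D)\tilde y,\tilde y\big)_{\tilde V}.$$

Then $\|\tilde g\|^2=a(Pv,v)$, and (3) says that $a((I-Q^*Q)v,v)=\omega\eta$. The lower bound in (18) follows, as in [1], from

$$\eta\ge(2-\omega\gamma)\|\tilde y\|^2\ge(2-\omega\gamma)\,\|\tilde g\|^2/\|\tilde N\|^2 .$$

For the upper bound, note that $\tilde N+\tilde N^*=2\tilde I-\omega\tilde D+\omega\tilde P$ and $\tilde P\ge0$. Hence

$$\eta\le2\operatorname{Re}(\tilde g,\tilde y)_{\tilde V}\le2\|\tilde g\|\Big(\frac{\eta}{2-\omega\gamma}\Big)^{1/2}.$$

This proves a). Part b) follows because $\omega\gamma\le1$ for the stated $\omega$. □

**Remarks.** 3) The upper bound in (18) holds for every splitting. For orthogonal projectors and $\omega=1$ it is known as the quantum union bound [17]. The new part is the lower bound.

4) On uniformly refined meshes $J$ is of order $\log N$. So for fixed $q$ and $r$, even an arbitrary ordering of the individual subspaces loses only a factor $\sqrt{\log N}$, instead of the factor $\log N$ in (1).

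## 3. Applications to multigrid and Kaczmarz iterations

### 3.1. The V-cycle and the BPX preconditioner

In Examples 1 and 2, let $V_i\subset V$, let $R_i$ be the inclusion, and take $a_i=a$. Then $P$ is the operator preconditioned by BPX with diagonal or block diagonal scaling. Order the subspaces from fine to coarse, with the coarse space last. For $\omega=1$, the operator $Q^*Q$ is the error propagation operator of the Galerkin V-cycle with one point or block Gauss–Seidel step before and one reversed step after each coarse correction. Its contraction number is $\|Q\|_a^2$.

Define the *redundancy* of the splitting by

$$\nu=\frac{\sum_i\dim V_i}{\dim V}.$$

It is bounded whenever the total number of unknowns relaxed in a sweep is proportional to $\dim V$.

**Corollary 1.** *Consider a $(q,r)$-local splitting with exact subspace solves and a level-wise ordering, and let $C=72q^2r^2$.*

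a) *Without damping, that is, for $\omega=1$,*

$$\frac{1}{(C+1)^2\,\nu\,\kappa^2}\le\frac{\lambda_{\min}}{(1+C\lambda_{\max})^2}\le1-\|Q\|_a^2\le4\lambda_{\min}.\tag{20}$$

b) *For $\omega=1/(C\lambda_{\max})$ and every $k$, the $k$-th eigenvalue of $I-Q^*Q$ lies between $1/4$ and $4$ times the $k$-th eigenvalue of $\omega P$.*

**Proof.** The operator $P$ is a sum of orthogonal projectors. Hence $\gamma=1\le\lambda_{\max}$, and $\lambda_{\min}\le\operatorname{tr}P/\dim V=\nu$. This gives the first inequality in (20). The others follow from (18). Part b) follows from Theorem 2 b) and the min–max principle. □

Thus every bound for the BPX condition number, however it was obtained, gives a bound for the standard V-cycle. If $q$, $r$ and $\nu$ are bounded, no further dependence on the coefficients or the number of levels enters. Part b) is also informative when $\kappa$ is large. For example, if high contrast produces a few small eigenvalues of $P$, the damped V-cycle has the same outliers and the same effective condition numbers, up to absolute constants.

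There is also a converse. Consider a class of problems with bounded $q$, $r$ and $\tau$. By Theorem 1 c), we have $1\le\lambda_{\max}\le141q^2r^2\tau+1$. By (20), the undamped V-cycle then contracts uniformly on this class if and only if $\kappa$ is bounded on it.

These statements rely on the semi-definite decomposition (2) and on bounded overlap. They give no uniform result for line smoothers, where $q$ grows with the mesh. We have not tried to optimize the numerical constants.

### 3.2. Kaczmarz methods

The splitting of Example 3 gives the row updates

$$x\leftarrow x+\omega\,\frac{b_i-\underline a_ix}{d_i}\,\underline a_i^H .$$

Let $D=\operatorname{diag}(d_i)$. Then $P$ is the restriction of $A^HD^{-1}A$ to its range. So $\kappa$ equals the quotient $\bar\kappa(A^HD^{-1}A)$ of the extreme nonzero eigenvalues of this matrix. Theorem 2 b) gives the following counterpart of [1, Theorem 4], with the local rank in place of the rank.

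**Corollary 2.** *Let $Ax=b$ be consistent, with $A\neq0$, and let the rows of $A$ form a $(q,r)$-local family, sorted by level. Take $x^0\in\operatorname{Ran}(A^H)$ and $\omega^{-1}=72q^2r^2\|D^{-1/2}A\|_2^2$. Then the iterate $\bar x^{\,l}$ after $l$ cyclic sweeps satisfies*

$$\|A^\dagger b-\bar x^{\,l}\|_2^2\le\Big(1-\frac1{288\,q^2r^2\,\bar\kappa(A^HD^{-1}A)}\Big)^{l}\,\|A^\dagger b-x^0\|_2^2 .$$

## 4. Lower bounds

We conclude with three examples. They concern the ordering, the dependence on $r$, and the relaxation parameter.

### 4.1. The ordering

The factor $\sqrt J$ for arbitrary orderings is attained by a well-conditioned two-point boundary value problem, when the grid points are visited from left to right. This rearrangement of the Haar system is familiar from the divergence theorems of Ul'yanov and Olevskii, see [18].

**Theorem 3.** *For every $J\ge1$ there is a $(2,1)$-local splitting with $J+1$ levels, exact subspace solves, and $\frac12\le\lambda_{\min}\le\lambda_{\max}\le\frac32$, together with an ordering, such that*

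$$\|\tilde L\|\ge\frac{\sqrt J}4,\qquad1-\|Q\|_a^2\le\frac{12}{\sqrt J}\quad\text{for all }\omega\in(0,2).$$

*For $\omega=1$, moreover, $1-\|Q\|_a^2\le24/J$.*

**Proof.** Let $a(u,v)=\int_0^1w\,u'\bar v'\,dx$, where $w=3$ on the left half and $w=1$ on the right half of each dyadic interval of length $2^{-J}$. For a dyadic interval $K$ with $|K|\ge2^{-J}$, let $h_K$ be the Haar function, equal to $|K|^{-1/2}$ on the left half of $K$ and to $-|K|^{-1/2}$ on the right half. Let $\varphi_K$ be the hat function with derivative $h_K/\sqrt2$. It has unit energy norm, and we give it level $k$ if $|K|=2^{-k}$.

Let $V$ be the span of these functions, split into the corresponding one-dimensional subspaces. Let $\mathcal T_k$ consist of the dyadic intervals of length $2^{-k-1}$. Then (A1) and (A2) hold with $r=1$ and $q=2$. Since $1\le w\le3$, the Gram matrix $B$ has its spectrum in $[\frac12,\frac32]$.

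Order the functions by the midpoints of their intervals. Let $|M|=2^{-J}$ and $K\supsetneq M$. Then $K$ precedes $M$ exactly if $M$ lies in the right half of $K$, and in this case

$$B_{MK}=-\tfrac12\big(|M|/|K|\big)^{1/2}.$$

Take $c_K=|K|^{1/2}$ for $|K|>2^{-J}$, and $c_K=0$ on level $J$. Then $\|c\|^2=J$ and

$$(\tilde Lc)_M=-\tfrac12|M|^{1/2}\,n(M),$$

where $n(M)$ counts the dyadic intervals whose right half contains $M$. The mean of $n(M)$ is $J/2$, so these entries of $\tilde Lc$ have Euclidean norm at least $J/4$. Hence $\|\tilde L\|\ge\sqrt J/4$.

Since $c$ vanishes on level $J$ and $\tilde N$ has unit diagonal, we also have $\|\tilde N\|\ge\max\{1,\omega\sqrt J/4\}$. As $R^*$ is invertible, (3) gives

$$1-\|Q\|_a^2\le\omega(2-\omega)\,\lambda_{\max}/\|\tilde N\|^2 .$$

Both claims follow. □

In this example the matrix $(|B_{\alpha\beta}|)$ has norm at least $\sqrt J/4$. Thus Theorem 1 a) cannot be proved by estimating the absolute values of the entries.

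### 4.2. The local rank

The dependence on the global rank in [1, Theorem 4] is logarithmic. For the local rank this is no longer possible. The example uses geometrically clustering poles, as in Newman's rational approximation of $|x|$ [19].

**Theorem 4.** *For every $r\ge2$ there are $(1,r)$-local Kaczmarz splittings with $J+1$ levels and level-wise ordering such that*

$$\liminf_{J\to\infty}\frac{\|\tilde L\|}{\lambda_{\max}}\ge\frac{r-1}{26}.$$

**Proof.** Put $\mu_k=1-2^{-k}$ and

$$G(z)=\sum_{k=1}^{r-1}\frac{2^{-k}z}{1-\mu_kz}.$$

Then $G(0)=0$ and $G(1)=r-1$. With $\sigma=|\sin(\xi/2)|>0$,

$$|\operatorname{Im}G(e^{\mathrm i\xi})|=\sum_k\frac{2^{-k}|\sin\xi|}{4^{-k}+4\mu_k\sigma^2}\le\sum_k\min\Big\{2^{k+1}\sigma,\ \frac{2^{-k}}\sigma\Big\}\le6 .$$

By the Fejér–Riesz theorem, $7+\operatorname{Im}G=|F|^2$ on the unit circle, where $F(z)=p(z)/\prod_k(1-\mu_kz)$ and $\deg p\le r-1$. For $l\ge1$, the Taylor coefficients $F_l$ of $F$ are a fixed linear combination of the $r-1$ sequences $\mu_k^l$.

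Let $A$ be the upper triangular matrix with entries $A_{ij}=F_{j-i}$ for $0\le i\le j\le J$. Take $d_i=1$, and give row $i$ the level $i$. Let $\mathcal T_k$ consist of the singletons $\{0\},\dots,\{k-1\}$ and the set $\{k,\dots,J\}$.

Rows of level at least $k$ meet only the last of these cells, so $q=1$. The submatrix with $i\le k\le j$ has rank at most $r$: each sequence $\mu^{j-i}$ contributes rank one, and the entry at $(k,k)$ contributes at most one more. Thus (A1) holds. Also $\lambda_{\max}=\|A\|_2^2\le\sup|F|^2\le13$.

As $J\to\infty$, the matrix $AA^H$ converges entrywise to the Toeplitz matrix formed from the Fourier coefficients of $|F|^2$. Its strictly upper triangular part is formed from those of $G/(2\mathrm i)$, and so has norm $\frac12\sup|G|\ge(r-1)/2$. The operator norm is lower semicontinuous under entrywise convergence, which gives the claim. □

For fixed $q$, the best constant in Theorem 1 a) therefore grows at least like $r$ and at most like $r^2$. We do not know the exact order.

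### 4.3. The relaxation parameter

The following example is taken from [4]. Apply the Kaczmarz method, with $d_i=1$, to the $N\ge3$ rows $(\cos(i\pi/N),\sin(i\pi/N))$, $i=1,\dots,N$. With a single cell, this splitting is $(1,2)$-local, and $\lambda_{\min}=\lambda_{\max}=\nu=N/2$. For $\omega=1$,

$$1-\|Q\|_a^2=1-\cos^{2(N-1)}(\pi/N)\le\pi^2/N .$$

So the lower bounds in (20) are attained up to an absolute constant. Since $\kappa=1$, the estimate (19) cannot hold in general without damping.
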